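# Hexagons in 2D, Spin-Glass Dynamics in 3D: A Narrow-Band Model of Grid Cell Learning

Claude

*Autonomous unpublished manuscript*

Why should a learning rule that draws hexagonal grids on a floor fail to draw a lattice in a volume? How does its time course depend on the size of that volume? We answer both questions for a reduced form of the adaptation model. A single unit with a quadratic transfer function undergoes averaged Hebbian learning from random weights, in a periodic box, on a flat band of wavenumbers of relative width $\delta\to0$. We follow it for any fixed multiple of the natural learning time $\delta^{-1/2}$.

In two dimensions, in boxes of side proportional to $1/\delta$ and at least $3/\delta$ wavelengths, we prove that the autocorrelogram becomes hexagonal after a vanishing fraction of that time. In three dimensions we prove that the map remains an isotropic Gaussian random wave. Its evolution obeys the dynamical equations of the spherical 3-spin glass, although the rule contains no disorder. This limit is the same for all boxes with sides between $1/\delta$ wavelengths and any fixed power of $1/\delta$.

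---

Does the mechanism that builds grids on a surface also build them in space? Stella and Treves [1] put this question to the model in which grid cells emerge from firing-rate adaptation and Hebbian plasticity [2]. Their analytical treatment compared two close-packed lattices, FCC and HCP. Their simulations converged to neither, and the time course of learning depended only weakly on the volume. Recordings have since found local order without a lattice in flying bats [3], and irregularly placed fields in climbing rats [4]. The contrast with the plane has been reproduced numerically, with interacting particles [3] and with trained networks [5].

The usual analytical account does not explain this contrast. Adaptation acts as a spatial band-pass filter [2, 6]. The asymmetry of the transfer function then favors triads of wave vectors that sum to zero, and in the plane these make hexagons [7, 8]. In space the same argument also predicts a crystal [9]. But the argument compares candidate final states, and does not say which states learning can reach.

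Here we follow the learning process itself, in the narrow-band limit described above. In three dimensions it is governed by the equations of Crisanti, Horner and Sommers and of Cugliandolo and Kurchan [10, 11]. These have been proved for Langevin dynamics with independent random couplings [12, 13], and they have the form of Kraichnan's direct-interaction closure [14].

That such glassy behavior can arise without disorder is an old idea in physics. It was argued by Franz and Hertz for the Amit–Roginsky model [15], and by Schmalian and Wolynes for systems with a preferred wavelength [16]. Rigorous mean-field limits are known for classes of deterministic *matrices* [17]. We know of no earlier proof for a deterministic, translation-invariant cubic interaction.

## I. MODEL

### A. The Learning Rule

**From the network to the map.** In [1, 2] a unit receives spatially tuned inputs through plastic weights. Averaged over exploration, the Hebbian update changes the unit's input map $u$ by a band-pass filtered copy of its firing rate $\Psi(u)$. A normalization keeps the map bounded.

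Like the analytical part of [1], we consider one unit without collaterals. We make three further idealizations: the box is periodic, the filter is flat on a narrow band, and $\Psi$ is quadratic and convex. The filter removes the constant term of $\Psi$, and the normalization removes the linear term.

**The band.** The box is $(\mathbb R/2\pi\mathbb Z)^d$, and $\langle\cdot\rangle$ is the spatial average. Put

$$\mathcal S=\{k\in\mathbb Z^d: R\le |k|\le R+W\},\qquad N=|\mathcal S|,\qquad \delta=W/R .$$

The box is thus about $R=W/\delta$ wavelengths across. Let $\mathcal H$ be the $N$-dimensional space of real functions with spectrum in $\mathcal S$, with inner product $\langle f,h\rangle=\langle fh\rangle$ and norm $|f|$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

**Dynamics.** The map evolves by

$$\partial_t u=\sqrt{2/\delta}\,\big[\Pi(u^2)-\langle u^3\rangle u\big], \tag{1}$$

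with $u(0)$ uniform on the unit sphere of $\mathcal H$. The initial map is the only random element. The prefactor sets the unit of time, which is the same in both dimensions. Equation (1) is gradient ascent of the skewness $\langle u^3\rangle$.

We monitor the rescaled skewness and the autocorrelogram,

$$\mu_R(t)=\sqrt{2/\delta}\,\langle u(t)^3\rangle,\qquad \mathcal A_t(r)=\langle u(t,\cdot)\,u(t,\cdot+r/R)\rangle=\sum_k|u_k(t)|^2\cos(k\cdot r/R).$$

### B. The Spin-Glass Equations

The limit involves a symmetric correlation $C$ and a response $G$, with $C(t,t)=G(t,t)=1$. For $t\ge t'$,

$$\begin{aligned}
\partial_tG(t,t')&=-\mu(t)G(t,t')+4\int_{t'}^tC(t,v)G(t,v)G(v,t')\,dv,\\
\partial_tC(t,t')&=-\mu(t)C(t,t')+4\int_0^tC(t,v)G(t,v)C(v,t')\,dv+2\int_0^{t'}C(t,v)^2G(t',v)\,dv,\\
\mu(t)&=6\int_0^tC(t,v)^2G(t,v)\,dv .
\end{aligned}\tag{2}$$

These are the zero-temperature equations of the spherical 3-spin glass, with covariance function $\tfrac23q^3$ [10, 11].

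## II. RESULTS

### A. Learning in a volume

**Theorem 1.** *Let $d=3$. Fix $\alpha\in(0,1)$ and $t_{\max}<\infty$, and let $R\to\infty$ with $1\le W\le R^{1-\alpha}$.*

*(a) Equations (2) have a unique solution for all times. In probability, uniformly for $t,t'\le t_{\max}$,*

$$\langle u(t)u(t')\rangle\to C(t,t'),\qquad \mu_R(t)\to\mu(t).$$

*(b) In probability, uniformly for $t\le t_{\max}$ and bounded $r$,*

$$\mathcal A_t(r)\to\frac{\sin|r|}{|r|}.$$

*(c) For each fixed $t$, the map $r\mapsto u(t,r/R)$ converges in law to the centered stationary Gaussian field with covariance $\sin|r|/|r|$. The convergence holds with all derivatives on compact sets.*

*(d) The function $\mu$ is nondecreasing, and $0<\mu(t)<4$ for $t>0$. For every fixed $\tau$, $C(t+\tau,t)\to1$ as $t\to\infty$.*

Learning does reshape the map, since $C(t,0)=1-t^2+O(t^3)$, and it then slows down. Throughout, the autocorrelogram has a spherical shell at a preferred distance and no preferred direction. Part (c) also rules out a mosaic of differently oriented crystals.

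The skewness stays below $(2\sqrt2+o(1))\sqrt\delta$, whereas a hexagonal pattern has skewness $\sqrt{2/3}$. The number 4 in (d) is the known threshold energy of the spin glass [11, 13], in our units.

### B. Learning on a surface

**Theorem 2.** *Let $d=2$. Fix $W\ge3$ and $t_{\max}<\infty$. There is a constant $K$ such that the following holds with probability tending to one as $R\to\infty$. There are unit vectors $e_1,e_2,e_3$ at mutual angles of $120^\circ$ with*

$$\Big|\mathcal A_t(r)-\frac13\sum_{i=1}^3\cos(e_i\cdot r)\Big|\le KR^{-1/12}$$

*for all $|r|\le R^{1/4}$ and all $K/\sqrt{\log R}\le t\le t_{\max}$.*

For fixed $W\ge3$ and any fixed $t>0$, both theorems apply. The rule, the band, the side of the box and the learning time are then identical. The autocorrelogram is hexagonal in the plane and isotropic in space.

### C. Volume dependence of the time scales

Equations (2) contain no parameter. By Theorem 1, all boxes with $\delta^{-1}\le R\le\delta^{-1/\alpha}$ have the same limiting learning curve, on the time scale $\delta^{-1/2}$. In this regime the time scale depends only on the bandwidth. This is an exact counterpart of the weak volume dependence seen in [1].

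## III. DISCUSSION

Where does the difference between the two dimensions come from? Three wave vectors of equal length that sum to zero form an equilateral triangle. In the plane, one side fixes the triangle. Different orientations then evolve almost independently, and the one with the most favorable initial fluctuation takes all the power.

In space the triangle can rotate about any of its sides. Each wave is coupled to a whole ring of others, and these rings connect the entire sphere of directions. The many weak inputs to a wave act as random couplings would.

This suggests a reading of the recordings [3, 4]. The loss of the lattice in three dimensions need not signal a different mechanism, or added noise. It can follow from the same rule that produces planar grids.

The scope of the results is limited in three ways.

- The limit $R\to\infty$ is taken at fixed rescaled time. We do not prove that a three-dimensional map never crystallizes in a fixed box.
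- Our constants give no useful estimate for boxes only a few fields wide. The simulations of [1] used such boxes, and did show hexagonal planes.
- Collaterals, saturation and smooth filters are not covered.

## IV. METHODS

Sections A–E prove Theorem 1. With independent random couplings, the Hessian of the energy is bounded on the whole sphere. Here it is not, because crystalline states exist, and we must show that the trajectory avoids them. We first derive (2) assuming a bound on the Hessian. We then recover a bound that does not depend on the one assumed.

### A. Notation and Gaussian Tools

**Removing the normalization.** Put $D=N\delta/2$ and $T(x,y,z)=D^{-1/2}\langle xyz\rangle$. Write $T(x,y)=A(x)y=D^{-1/2}\Pi(xy)$. Let $g$ be a standard Gaussian vector in $\mathcal H$, and solve

$$\frac{dx}{ds}=T(x,x),\qquad x(0)=g. \tag{3}$$

Then $u=x/|x|$ solves (1) in the time $t=N^{-1/2}\int_0^s|x|$. Moreover $\mu_R=\sqrt N\,T(x,x,x)/|x|^3$.

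**Operators.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the unnormalized Schatten norms. In a real orthonormal basis, let $T_{ijk}$ be the coefficients of $T$, and let $A_i$ be the matrix $(T_{ijk})_{jk}$. Define

$$X\star Y=\sum_{ij}X_{ij}A_iYA_j,\qquad \Phi(Y)=I\star Y,$$

$$\Theta(X,Y,Z)=\operatorname{tr}[(X\star Y)Z^{\mathsf T}]=\sum T_{ijk}T_{i'j'k'}X_{ii'}Y_{jj'}Z_{kk'} .$$

The form $\Theta$ is symmetric in its arguments, and nonnegative when they are positive semidefinite.

Let $P_{kl}=D^{-1}\mathbf 1[k-l\in\mathcal S]$ for $k,l\in\mathcal S$. This operator averages over rings. Let $P_q$ be its restriction to $\{l\in\mathcal S:l+q\in\mathcal S\}$. In the Fourier basis $A(x)_{kl}=D^{-1/2}x_{k-l}$. Hence $\Phi$ acts on the $q$-th diagonal $Y_q(l)=Y_{l,l+q}$ as $P_q$:

$$\Phi=\bigoplus_qP_q. \tag{4}$$

For even Fourier multipliers, $(f\star h)(k)=D^{-1}\sum_lf(k-l)h(l)$.

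Below, $K$ and $c$ are positive constants that may change from line to line, and $R$ is large. The dimension enters through the following lemma, proved in Appendix A.

**Lemma 1.** *Under the assumptions of Theorem 1:*

*(i) $N\asymp R^2W$, and $N^{-1}\sum_{k\in\mathcal S}e^{ik\cdot r/R}\to\sin|r|/|r|$.*

*(ii) $\|\Phi(I)\|\le K_0$ for an absolute constant $K_0$, and $\|\Phi(I)-I\|_1\le KNR^{-c}$.*

*(iii) $(P^4)_{kk}\le K(\log R)/N$ for all $k$.*

*(iv) If $\sqrt\delta\le\epsilon\le1$ and $|q|\ge W/\epsilon$, then $\|P_q\|\le K\epsilon$.*

Since $\Phi(I)$ is the multiplier given by the row sums of $P$, we have $\|P\|\le K_0$. Also $\|A(h)\|_2^2=\langle h,\Phi(I)h\rangle\le K_0|h|^2$, and $W^3\asymp N\delta^2$.

**Gaussian identities.** Let $g_\rho$ be a standard Gaussian vector with correlation $\rho$ to $g$. We use the classical facts

$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\langle\nabla F_1(g_\rho),\nabla F_2(g)\rangle\,d\rho, \tag{5}$$

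$$\|F-\mathbb EF\|_{L^p}\le K\sqrt p\,\|\nabla F\|_{L^p}\qquad(p\ge2). \tag{6}$$

For centered $F_1,F_2,F_3$, the forest interpolation formula [18] gives

$$\mathbb E F_1F_2F_3=\sum_{i=1}^3\int_0^1\!\!\int_0^1\mathbb E\,\nabla^2F_i(g)\big[\nabla F_j(g_1),\nabla F_k(g_2)\big]\,d\rho_1d\rho_2. \tag{7}$$

Here $j<k$ are the two indices other than $i$. The standard Gaussian vectors $g_1,g_2$ have correlations $\rho_1,\rho_2$ with $g$, and $\min(\rho_1,\rho_2)$ with each other. Forests with an isolated vertex do not appear, because the $F_i$ are centered.

**Regular matrices.** A quantity is *negligible* if it is $O(R^{-p})$ for every $p$, and an event is negligible if its probability is. Let $X$ be a matrix function of a standard Gaussian vector of dimension at most $3N$. We call $X$ *regular* if

$$\|X\|+\sup_{|h|=1}\|\partial_hX\|_2$$

is at most $K$ outside a negligible event, and at most a fixed power of $R$ everywhere. Sums and products of regular matrices are regular. We also use the inequality $\|f(A)-f(A')\|_2\le\operatorname{Lip}(f)\|A-A'\|_2$ for symmetric matrices.

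### B. Two Consequences of the Geometry

The first lemma shows that averages factorize. A single fourth moment controls the error, as in the theory of quasi-random graphs [19].

**Lemma 2.** *If $X,Y,Z$ are regular functions of the same Gaussian vector, then*

$$\big\|\mathbb E[(X\star Y)Z]-(\mathbb EX\star\mathbb EY)\,\mathbb EZ\big\|_1\le KN\delta^{1/12}.$$

*Proof.* Regard $\Phi$ as an operator on matrices with the Hilbert–Schmidt norm. Then $\|\Phi\|_2^2=\sum_{ij}(\operatorname{tr}A_iA_j)^2=\|\Phi(I)\|_2^2\le KN$. Split (4) at $|q|=W/\sqrt\delta$. Lemma 1 gives

$$\|\Phi\|_4^4\le K(W/\sqrt\delta)^3\operatorname{tr}P^4+K\delta\|\Phi\|_2^2\le KN\delta^{1/3}.$$

Let $\Phi_Z(Y)=Z\star Y$ and $a_{ijkl}=\operatorname{tr}A_iA_jA_kA_l$. Expanding the trace,

$$\|\Phi_Z\|_4^4=\langle a,(Z\otimes\bar Z\otimes Z\otimes\bar Z)a\rangle\le\|Z\|^4|a|^2=\|Z\|^4\|\Phi\|_4^4 .$$

By duality, absorbing a deterministic contraction into $Z$, it suffices to compare $\mathbb E\Theta(X,Y,Z)$ with $\Theta(\mathbb EX,\mathbb EY,\mathbb EZ)$. By (5), the error made in replacing $X$ by $\mathbb EX$ is an average of

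$$\sum_i\Theta\big(\partial_iX(g_\rho),\partial_iY(g),Z(g)\big)$$

and of the same term with $Y$ and $Z$ exchanged. Outside a negligible event, this sum is the trace of $\Phi_Z$ times an operator of norm at most $K$ and rank at most $3N$. Hölder's inequality bounds it by $KN^{3/4}\|\Phi\|_4\le KN\delta^{1/12}$. The same argument then separates $Y$ from $Z$. ∎

The second lemma shows that a small set of directions interacts weakly with itself.

**Lemma 3.** *(i) Let $X\ge0$ be regular, and let $\mathbb EX$ be a Fourier multiplier. If $\mathbb E\operatorname{tr}X\le KNR^{-\beta}$ for a fixed $\beta>0$, then*

$$\mathbb E\operatorname{tr}X\Phi(X)\le KNR^{-\beta-\min(\alpha,\beta)/10}.$$

*(ii) The constant $\kappa=\sup_{|h|=1}\|A(h)\|$ satisfies $\kappa\le KR^{-\alpha/20}$.*

*Proof.* Fix $\epsilon\in[\sqrt\delta,1]$. Let $\phi$ range over the normalized eigenvectors of $P$ whose eigenvalues exceed $\epsilon$ in modulus. Put $L=K\epsilon^{-4}\log R$. By Lemma 1(iii), there are at most $L$ of them, and $\max_k|\phi(k)|^2\le L/N$. By (4) and Lemma 1(iv),

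$$\operatorname{tr}X\Phi(X)\le K\epsilon\|X\|_2^2+K\sum_\phi\sum_{|q|<W/\epsilon}|\langle\phi,X_q\rangle|^2 .$$

Let $f_\phi(y)=\sum_q\langle\phi,X_q\rangle e^{iq\cdot y}$, and let $m_\phi$ be the same sum restricted to $|q|<W/\epsilon$. The inner sum above equals $\langle\bar m_\phi f_\phi\rangle$.

If $X=\xi\xi^*$, then $f_\phi$ is a product of two functions with $L^2$ norms $|\phi\xi|$ and $|\xi|$. By spectral decomposition, $\langle|f_\phi|\rangle\le\sqrt{L/N}\operatorname{tr}X$ for every $X\geq 0$. Therefore

$$\operatorname{tr}X\Phi(X)\le K\operatorname{tr}X\,\Big[\epsilon\|X\|+L^{3/2}N^{-1/2}\max_{\phi,y}|m_\phi(y)|\Big]. \tag{8}$$

Each $m_\phi(y)$ is linear in $X$, and Cauchy–Schwarz gives

$$|m_\phi(y)|\le K(W/\epsilon)^{3/2}\|X\|_2\le K\sqrt N\,\delta\,\epsilon^{-3/2}\|X\|_2. \tag{9}$$

For (i), only $q=0$ contributes to the mean, so $|\mathbb Em_\phi|\le K\sqrt{LN}R^{-\beta}$. Apply (6) and (9), with a union bound over $\phi$ and over a polynomially fine net of points $y$. For every $\eta>0$, outside a negligible event,

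$$\max_{\phi,y}|m_\phi-\mathbb Em_\phi|\le R^\eta\sqrt N\delta\epsilon^{-3/2}.$$

Put $\beta'=\min(\alpha,\beta)$. The bracket in (8) is then at most $K\epsilon+R^{2\eta}\epsilon^{-8}R^{-\beta'}$. Take $\epsilon=R^{-\beta'/9}$ and $\eta$ small.

For (ii), take $X=hh^{\mathsf T}$ with $|h|=1$, and $\epsilon=R^{-\alpha/9}$. Then (8) and (9) give $|T(h,h)|^2\le KR^{-\alpha/10}$. Polarization finishes the proof. ∎

### C. Closing the Equations

**The limiting system.** Let $\bar C,\bar G$ solve the first two equations of (2) with $\mu$ deleted. The conditions are $\bar G(s,s)=1$, $\bar C(0,0)=1$, $\bar C$ symmetric, and $\frac{d}{ds}\bar C(s,s)=2\partial_1\bar C(s,s)$.

Picard iteration gives a unique solution on a maximal interval $[0,s_\infty)$. It is positive, and it can be continued as long as it stays bounded. Fix $\bar s<s_\infty$.

**The working hypothesis.** For $S\le\bar s$ and a constant $M$, let $\mathcal G(S)$ be the event that $|g|\le2\sqrt N$, the solution of (3) exists on $[0,S]$, and $\|A(x(s))\|\le M$ there. Until the end of Lemma 6 we assume

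$$\mathbb P(\mathcal G(S)^c)\le e^{-\log^2R}. \tag{H}$$

Constants $K$ may now depend on $M$, $\bar s$ and $\alpha$. **Exponents and eigenvalue thresholds will not depend on $M$.** All estimates are uniform in $S$.

**Derivatives.** Let $U(s,s')$ solve $\partial_sU=2A(x(s))U$ with $U(s',s')=I$. Then $\partial_hx(s)=U(s,0)h$, and

$$\partial_hU(s,s')=2\int_{s'}^sU(s,v)\,A\big(U(v,0)h\big)\,U(v,s')\,dv. \tag{10}$$

Two solutions satisfy $\frac{d}{ds}(x-x')=A(x+x')(x-x')$. Since $\kappa\to0$, Gronwall's lemma shows that every solution starting within distance 1 of $\mathcal G(S)$ exists on $[0,S]$, with $\|A(x)\|\le M+1$.

Convolve the indicator of the $\frac12$-neighborhood of $\mathcal G(S)$ with the probability density proportional to $(1-16|g|^2)_+^3$. The result $\chi$ equals 1 near $\mathcal G(S)$ and vanishes beyond distance 1. Its first two derivatives are polynomially bounded.

Inside expectations, $x$ and $U$ now stand for $\chi x$ and $\chi U$. By (H), the differential identities above remain valid in expectation up to negligible errors, which we omit. By (10), $U$ is regular.

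The construction commutes with translations of the box and with $y\mapsto-y$. Hence $\mathbb Ex=0$, and the means of all matrices built from $x$ and $U$ below are even Fourier multipliers. Define

$$\mathbf C(s,s')=\mathbb E\,x(s)x(s')^{\mathsf T},\qquad \mathbf G(s,s')=\mathbb EU(s,s'),\qquad \Gamma_\rho(s,s')=U(s,0;g_\rho)\,U(s',0;g)^{\mathsf T}.$$

The matrix $\Gamma_\rho$ is regular, and (5) gives $\int_0^1\mathbb E\Gamma_\rho\,d\rho=\mathbf C$. In particular $\|\mathbf C\|,\|\mathbf G\|\le K$. We write $X\approx Y$ for $\|X-Y\|_1\le KNR^{-c}$.

**Lemma 4.** *Under (H), $\mathbf C\approx\bar CI$, $\partial_1\mathbf C\approx\partial_1\bar C\,I$ and $\mathbf G\approx\bar GI$, uniformly for $s'\le s\le S$.*

*Proof.* Apply (5) to $\partial_s\mathbf G=2\sum_iA_i\,\mathbb E[x_i(s)U(s,s')]$. Using (10) and then Lemma 2,

$$\begin{aligned}\partial_s\mathbf G(s,s')&=4\int_0^1\!\!\int_{s'}^s\mathbb E\big[(\Gamma_\rho(s,v)\star U(s,v))\,U(v,s')\big]\,dv\,d\rho\\&\approx4\int_{s'}^s(\mathbf C(s,v)\star\mathbf G(s,v))\,\mathbf G(v,s')\,dv .\end{aligned}$$

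Next, test $\partial_s\mathbf C(s,s')$ against a deterministic contraction $B$. This gives $\mathbb E\,T(x(s),x(s),Bx(s'))$. By (7) and (10), this is the expectation, averaged over $\rho_1$ and $\rho_2$, of

$$4\int_0^s\Theta\big(U(s,v),\Gamma_1(s,v),B\Gamma_2(s',v)\big)dv+2\int_0^{s'}\Theta\big(\Gamma_1(s,v),\Gamma_2(s,v),BU(s',v)\big)dv .$$

Here $\Gamma_i$ is built from $g_i$ and $g$. Lemma 2 replaces each matrix by its mean. Since $\mathbb E\Gamma_i$ depends only on $\rho_i$, the two averages separate:

$$\partial_s\mathbf C(s,s')\approx4\int_0^s(\mathbf C(s,v)\star\mathbf G(s,v))\,\mathbf C(v,s')\,dv+2\int_0^{s'}(\mathbf C(s,v)\star\mathbf C(s,v))\,\mathbf G(s',v)\,dv .$$

Because $I\star I\approx I$, the pair $(\bar CI,\bar GI)$ satisfies the same approximate equations. For multipliers, $\|f\star h\|_p\le K_0\|f\|\,\|h\|_p$ with $p=1,\infty$. Gronwall's lemma in the norm $\|\cdot\|_1$ gives the claim. ∎

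### D. Excluding Large Eigenvalues

Let $\theta(b)$ be the supremum, over $s\le S$, of the expected fraction of eigenvalues of $A(x(s))$ with modulus above $b$.

**Lemma 5.** *There are $b_0,\beta_0>0$, depending only on $\alpha$ and $\bar s$, such that (H) implies $\theta(b_0)\le KR^{-\beta_0}$.*

*Proof.* Write $A=A(x(s))$, $q=\bar C(s,s)$ and $\mathbf F(z)=\mathbb Ee^{izA}$. By (5) and Duhamel's formula, for $z\ge0$,

$$\mathbf F'(z)=-\int_0^1\!\!\int_0^z\mathbb E\big[(\Gamma_\rho(s,s)\star e^{ivA})\,e^{i(z-v)A}\big]\,dv\,d\rho .$$

The matrices $e^{ivA}/(1+v)$ are regular, uniformly in $v$. By Lemmas 2 and 4,

$$\mathbf F'(z)=-q\int_0^z\Phi(\mathbf F(v))\,\mathbf F(z-v)\,dv,$$

up to an error of trace norm at most $KN(1+z)^3R^{-c}$.

Let $\varphi$ be the characteristic function of the semicircle law of variance $q$. It satisfies $\varphi'(z)=-q\int_0^z\varphi(v)\varphi(z-v)dv$. Both $\mathbf F$ and $\varphi$ are bounded by 1. So $e(z)=N^{-1}\|\mathbf F(z)-\varphi(z)I\|_1$ obeys

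$$e(z)\le K(1+z)^4R^{-c}+(K_0+1)q\int_0^z(z-v)e(v)\,dv .$$

Hence $e(z)\le KR^{-c}e^{K_1|z|}$ for all real $z$, with $K_1$ independent of $M$.

Put $b_0=1+2\bar C(\bar s,\bar s)^{1/2}$. Let $\zeta$ be the indicator of $[-b_0,b_0]$ convolved with a Gaussian density of variance $1/\omega$. Then $\zeta\le\frac12$ outside $[-b_0,b_0]$, and $1-\zeta\le2e^{-\omega/2}$ on the support of the semicircle law. Also $|\hat\zeta(z)|\le2b_0e^{-z^2/2\omega}$. Fourier inversion gives

$$\theta(b_0)\le4e^{-\omega/2}+KR^{-c}\sqrt\omega\,e^{K_1^2\omega/2}.$$

Take $\omega=cK_1^{-2}\log R$. ∎

The next lemma says that each very large eigenvalue needs many moderately large ones to sustain it.

**Lemma 6.** *Let $b,\beta>0$, $\Lambda=e^{2(b+1)\bar s}$ and $b'=4K_0\Lambda^2+b+2$. Under (H),*

$$\theta(b)\le KR^{-\beta}\quad\text{implies}\quad\theta(b'+1)\le KR^{-\beta-\min(\alpha,\beta)/10}.$$

*Proof.* Choose a smooth Lipschitz function $f$ with $f(\lambda)=\lambda$ on $[-b,b]$ and $|f|\le b+1$. Let $U_1$ be the propagator from $0$ to $s$ generated by $2f(A(x(v)))$. Put $U=U(s,0)$ and $U_2=U-U_1$.

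Then $\|U_1\|\le\Lambda$. Duhamel's formula shows that $U_1$ is regular and that $\mathbb E\|U_2\|_2^2\le KNR^{-\beta}$.

Choose a smooth $\psi$ with $\mathbf 1_{|\lambda|>b+1}\le\psi\le\mathbf 1_{|\lambda|>b}$. Let $A=A(x(s))$, and let a tilde denote evaluation at $g_\rho$. The matrix

$$X=U_2U_2^{\mathsf T}+\tilde U_2\tilde U_2^{\mathsf T}+\psi(A)$$

satisfies the assumptions of Lemma 3(i), uniformly in $\rho$.

Let $h(\lambda)=\operatorname{sgn}(\lambda)(|\lambda|-b')_+$. Let $(\lambda_i,\xi_i)$ be the eigenpairs of $A$, and put $v_{ij}=T(\xi_i,\xi_j)$. Let $h_{ij}\in[0,1]$ be the divided difference of $h$ at $\lambda_i,\lambda_j$. By (5), after an arbitrarily small smoothing of $h$,

$$\mathbb E\operatorname{tr}Ah(A)=\int_0^1\mathbb E\sum_{ij}h_{ij}\,\langle\tilde U^{\mathsf T}v_{ij},U^{\mathsf T}v_{ij}\rangle\,d\rho. \tag{11}$$

The inner product is at most $2\Lambda^2|v_{ij}|^2+\langle v_{ij},Xv_{ij}\rangle$.

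Call $i$ large if $|\lambda_i|>b+1$. The projection onto the large eigenvectors is at most $X$, and $h_{ij}=0$ unless $i$ or $j$ is large. There are three contributions to (11).

- The terms $\langle v_{ij},Xv_{ij}\rangle$ sum to at most $2\Theta(X,I,X)=2\operatorname{tr}X\Phi(X)$.
- The terms $2\Lambda^2|v_{ij}|^2$ with both indices large sum to at most $2\Lambda^2\operatorname{tr}X\Phi(X)$.
- If $j$ is not large, then $h_{ij}\le|h(\lambda_i)|$, because $b'\ge b+2$. Also $\sum_j|v_{ij}|^2=\|A(\xi_i)\|_2^2\le K_0$. So the remaining terms sum to at most $4K_0\Lambda^2\operatorname{tr}|h(A)|$.

The left side of (11) is at least $b'\,\mathbb E\operatorname{tr}|h(A)|$, which absorbs the third contribution. Thus

$$N\theta(b'+1)\le\sup_s\mathbb E\operatorname{tr}|h(A)|\le K\sup_{s,\rho}\mathbb E\operatorname{tr}X\Phi(X).$$

Lemma 3(i) finishes the proof. ∎

**Removing the hypothesis.** Start from Lemma 5, and apply Lemma 6 until the exponent exceeds 4. The number of steps and the final threshold $M_*$ depend only on $\alpha$ and $\bar s$. Since $N\le KR^3$, (H) implies that $\|A(x(S))\|\le M_*$ with probability $1-o(1)$. We now fix $M=M_*+2$.

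On $\mathcal G(S)$, the function $g\mapsto\|A(x(S))\|$ is $K\kappa$-Lipschitz. Extend it to $\mathcal H$ with the same constant. The extension has median at most $M_*$. Gaussian concentration and Lemma 3(ii) give

$$\mathbb P\big(\mathcal G(S)\cap\{\|A(x(S))\|>M_*+1\}\big)\le e^{-R^c}. \tag{12}$$

At $S=0$ we have $x=g$, $U=I$ and $U_2=0$. Lemmas 5 and 6 then need neither (H) nor the cutoff, and the same argument gives $\mathbb P(\mathcal G(0)^c)\le2e^{-R^c}$.

As long as $\|A(x)\|\le M$, this norm changes at rate at most $\kappa M|x|\le K\sqrt N$. So whenever (H) holds at $S$, (12) yields

$$\mathbb P(\mathcal G(S+1/N)^c)\le\mathbb P(\mathcal G(S)^c)+e^{-R^c}.$$

After $O(N)$ steps the total is still below $e^{-\log^2R}$. By induction, **(H) holds with $S=\bar s$.**

### E. Proof of Theorem 1

**Concentration.** Let $B$ be a deterministic contraction. On $\mathcal G(\bar s)$, the quantities $N^{-1}\langle x(s),Bx(s')\rangle$ and $N^{-1}T(x,x,x)$ have gradients $O(N^{-1/2})$ and are $K$-Lipschitz in time. By (6) and Lemma 4, uniformly on $[0,\bar s]$ and in probability,

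$$\frac{\langle x(s),Bx(s')\rangle}{N}-\bar C(s,s')\frac{\operatorname{tr}B}{N}\to0,\qquad \frac{T(x,x,x)}{N}\to\frac12\frac{d}{ds}\bar C(s,s). \tag{13}$$

Put $\varrho(s)=\bar C(s,s)^{1/2}\ge1$ and $t=\int_0^s\varrho$. Define

$$C=\frac{\bar C(s,s')}{\varrho(s)\varrho(s')},\qquad G=\bar G(s,s')\frac{\varrho(s')}{\varrho(s)},\qquad \mu=\frac{d\log\varrho}{dt}.$$

This invertible change of variables turns the limiting system into (2). By (13), the random clock $N^{-1/2}\int|x|$ converges uniformly to $t$.

Take $B$ to be the identity, and then a translation by $r/R$. With Lemma 1(i), this gives (a) and (b) for times below $t_\infty=\int_0^{s_\infty}\varrho$. Uniformity in $r$ holds because $\mathcal A_t$ is 2-Lipschitz. It also follows that $0\le C\le1$, and that $\mu$ is nondecreasing, as $\mu_R$ is.

**All times are covered.** Let $\nu$ be the semicircle law on $[-2,2]$, and put $J(\tau)=\int e^{2\tau\lambda}d\nu(\lambda)$. Then $J'(\tau)=4\int_0^\tau J(v)J(\tau-v)dv$.

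In the time $t$, we have $\partial_t\bar G(t,t')=4\int_{t'}^tC(t,v)\bar G(t,v)\bar G(v,t')dv$. Since $0\le C\le1$, comparison of Picard iterates gives $\bar G\le J(t-t')$. Equivalently,

$$G(t,t')\le J(t-t')\exp\Big(-\int_{t'}^t\mu\Big). \tag{14}$$

Hence $\mu(t)\le6\int_0^tJ$. If $t_\infty$ were finite, then $\varrho$, $\bar C$ and $\bar G$ would be bounded, and $s_\infty\le t_\infty$ would be finite. This contradicts maximality. So $t_\infty=\infty$, which completes (a) and (b).

**Part (d).** We have $\int_0^\infty J(\tau)e^{-4\tau}d\tau=\int(4-2\lambda)^{-1}d\nu=\frac12$. If $\mu$ ever reached 4, then (14) and the formula for $\mu$ in (2) would give $\limsup_{t\to\infty}\mu(t)\le3$. This contradicts monotonicity. Positivity of $\mu$ follows from that of $C$ and $G$.

Finally, $\partial_t\mu_R=3|\partial_tu|^2$. By Cauchy–Schwarz and (a),

$$2-2C(t+\tau,t)\le\tfrac\tau3\,[\mu(t+\tau)-\mu(t)],$$

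and the right side tends to zero as $t\to\infty$.

**Part (c).** We use the second-order Poincaré argument of Chatterjee [20]. Let $F=\langle\phi,x(s)\rangle$ with $|\phi|\le K$, and put $\gamma_\rho=\langle\phi,\Gamma_\rho(s,s)\phi\rangle$. By (10), $|\nabla\gamma_\rho|\le K\kappa$ outside a negligible event. So $\operatorname{Var}\gamma_\rho\to0$. By (5), locally uniformly in $z$,

$$\mathbb E[Fe^{izF}]=iz\int_0^1\mathbb E[\gamma_\rho e^{izF}]\,d\rho=iz\,\mathbb EF^2\;\mathbb Ee^{izF}+o(1).$$

Hence $\mathbb Ee^{izF}=e^{-z^2\mathbb EF^2/2}+o(1)$.

Every finite linear combination of the values $N^{-1/2}x(s,r/R)$ has this form. By Lemmas 4 and 1(i), their covariance converges to $\bar C(s,s)\sin|r-r'|/|r-r'|$.

By stationarity, all $r$-derivatives of $N^{-1/2}x$ and of $N^{-1/2}\partial_sx$ have bounded mean square. So the field is tight as a continuous function of $s$ with values in $C^\infty_{\rm loc}$. We may therefore evaluate it at the random time corresponding to $t$, and divide by $N^{-1/2}|x|$. This proves (c). ∎

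### F. Proof of Theorem 2

Now $d=2$, and constants may depend on $W$. We have $N\asymp R$ and $D\asymp1$. All statements below hold with probability $1-o(1)$.

**Sectors.** The members of a triad $k+l+m=0$ in $\mathcal S$ have mutual angles $2\pi/3+O(1/R)$. Consider directions modulo $\pi/3$. Divide this circle into $n\asymp R$ equal sectors, wide enough that each is nonempty and that the members of any triad lie in equal or adjacent sectors.

Each sector contains $O(1)$ modes. The component $x_j$ of $x$ in sector $j$ satisfies

$$|\dot x_j|\le K\max_{|i-j|\le1}|x_i|^2. \tag{15}$$

**Isolated arcs.** For an arc $I$ of sectors, let $x^I$ solve (3) restricted to the modes in $I$, starting from $g_I$. Let $s_I\le\infty$ be its blow-up time.

The derivative of $1/|x^I|$ is $-T(x^I,x^I,x^I)/|x^I|^3$. It is bounded by (15). It is nonincreasing, because the normalized flow increases the skewness. Hence, for $s<\sigma\le s_I$,

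$$\frac{c}{s_I-s}\le|x^I(s)|\le\frac{|g_I|}{1-s/\sigma}. \tag{16}$$

Suppose that $I\subset J$, where $J$ may be the whole circle. Suppose also that all sector norms of $x^I$ and $x^J$ are at most an increasing function $m(s)$. Apply Gronwall's lemma to $\max_je^{\operatorname{dist}(j,J\setminus I)}|x_j^I-x_j^J|$. This gives

$$|x_j^I(s)-x_j^J(s)|\le m(s)\exp\Big(K\int_0^sm-\operatorname{dist}(j,J\setminus I)\Big). \tag{17}$$

**Cutting the circle.** Put $a=\sqrt{\log n}$, $\ell=\lceil\log^2n\rceil$ and $S=B/a$, with the constant $B$ chosen below. Call a sector loud if $|g_j|>\eta a$, and quiet otherwise. By (15), we can fix $\eta=\eta(B)>0$ so that on any quiet arc, the isolated solution has sector norms at most $2\eta a$ up to time $2S$.

Sectors are loud independently, with probability at most $n^{-c}$. So there are at most $n^{1-c}$ loud sectors, and every arc of length $\ell^2$ contains at most $K$ of them.

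We can therefore cut the circle into *blocks*, of length between $4\ell$ and $K\ell$, so that each cut is the center of a quiet *collar* of $4\ell$ sectors. Also $|g_I|^2\le K|I|$ for all arcs of length at least $\ell$.

Let $\sigma$ be the minimum of $S$ and the blow-up times of the blocks. Put

$$s_1=\sigma(1-n^{-20}),\qquad m(s)=\frac{K\sqrt\ell}{1-s/\sigma}.$$

By (16), the solutions on blocks and on quiet arcs have sector norms at most $m/2$. Moreover $m(s_1)\le n^{21}$, and $\int_0^{s_1}m\le K\log^{3/2}n=o(\ell)$.

A continuity argument with (17) now shows that $x$ exists on $[0,s_1]$, with sector norms at most $m$. At distance at least $\ell$ from the cuts, $x_j$ is within $e^{-\ell/2}$ of the block solution. Elsewhere it is within $e^{-\ell/2}$ of the collar solution.

Apply (17) also to a half-collar inside a block. This shows that block solutions have sector norms $O(a)$ within distance $\ell$ of the cuts. Hence

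$$\Big|x(s)-\sum_{\text{blocks }I}x^I(s)\Big|\le Ka\sqrt n\qquad(s\le s_1). \tag{18}$$

**Some block blows up before $S$.** Since $W\ge3$, there is a triad near every direction. To find one, take an equilateral triple of length $R+W/2$ and round two of its vectors to the lattice. The third then moves by at most $\sqrt2$.

Choose $\lfloor\sqrt n\rfloor$ triads in evenly spaced sectors. For each, the three Fourier coefficients of $g$ all lie within 1 of $a/10$ with probability at least $n^{-1/10}$. So this happens for some triad. Let $j_0$ be the sector of a member of the first such triad.

Let $w$ multiply sector $j$ by $\exp(-\operatorname{dist}(j,j_0)/\log n)$, and put $Q=\langle x,wx\rangle$. The modes outside the chosen triads are independent of $j_0$. The other chosen triads have negligible weight. Hence $Q(0)\le Ka^2$.

In $Q'(0)=2T(wg,g,g)$, the selected triad contributes at least $ca^3$, and the rest is $O(a^2)$ in probability. Thus $Q'(0)/Q(0)\ge4c_0a$, where $c_0$ does not depend on $B$. Fix $B=5/c_0$.

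We now use a weighted form of Levine's concavity argument [21]. Suppose that $\sigma=S$. Then all sector norms of $x$ are at most $K\log n$ on $[0,S/2]$. Adjacent weights have ratio $1+O(1/\log n)$. With $E=\langle\dot x,w\dot x\rangle$, it follows that

$$Q''=2T(w\dot x,x,x)+4T(wx,x,\dot x)\ge6E-K\sqrt{QE}\ge5E-KQ .$$

Also $(Q')^2\le4QE$. So $p=Q'/(4Q)$ satisfies $p'\ge p^2-K$ and $p(0)\ge c_0a$. It becomes infinite before time $2/(c_0a)<S/2$, a contradiction. Therefore $\sigma=s_{I_*}<S$ for some block $I_*$.

**One block wins.** The blow-up time $s_I$ is homogeneous of degree $-1$ in $g_I$. The variable $\log|g_I|$ is independent of the direction of $g_I$, and its density is $O(\sqrt n)$.

So for two given disjoint arcs, the probability that their blow-up times are finite and within a factor $1+n^{-6}$ is $O(n^{-11/2})$. There are at most $n^4$ pairs of arcs, so this happens for none of them.

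By (16) and (18),

$$|x^{I_*}(s_1)|\ge cn^{20},\qquad|x(s_1)-x^{I_*}(s_1)|\le n^7. \tag{19}$$

On quiet arcs, (16) gives $|x^I|\le2|g_I|$ up to time $S$. At most $n^{1-c}$ blocks are not quiet. Hence $|x(s)|\le K\sqrt n+n^{(1-c)/2}m(s)$. The learning time corresponding to $s_1$ is therefore

$$t_1=N^{-1/2}\int_0^{s_1}|x|\le K/a .$$

**The orientation persists.** Since $|x(s_1)|>|g|$ and $\mu_R$ is nondecreasing, $\mu_R\ge0$ from $t_1$ on. Equation (1) reads $\partial_tu=\sqrt N\,T(u,u)-\mu_Ru$. So

$$\partial_t|u_j|\le K\sqrt n\max_{|i-j|\le1}|u_i|^2 .$$

For a large constant $K'$ and $t_1\le t\le t_{\max}$, it follows that

$$|u_j(t)|<n^{-12}(1+t)+\exp\big(K'\sqrt n\,(t-t_1)-\operatorname{dist}(j,I_*)\big).$$

Indeed, this holds at $t_1$ by (19). At a first contact the exponential is at most 1, so the right side has the strictly larger derivative.

Let $J$ consist of the sectors within distance $n^{2/3}$ of $I_*$. The part of $u$ outside $J$ then has norm $O(n^{-11})$.

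**The three directions share the power.** The modes in $J$ form three families. Their directions lie within $O(n^{-1/3})$ of $\pm e_1$, $\pm e_2$ and $\pm e_3$, for unit vectors $e_i$ at mutual angles of $120^\circ$. Each triad in $J$ has one member in each family. The components $u^{(i)}$ in the three families therefore satisfy

$$\partial_t|u^{(i)}|^2=4\sqrt N\,T(u^{(1)},u^{(2)},u^{(3)})-2\mu_R|u^{(i)}|^2+O(n^{-10}).$$

The first term does not depend on $i$. For $x^{I_*}$, the same computation shows that the differences of the three powers are exactly conserved. These are the classical Manley–Rowe relations.

By (19), the differences for $u$ are $O(n^{-12})$ at $t_1$. Since $\mu_R\ge0$, they remain $O(n^{-10})$. Each family thus carries power $\frac13+O(n^{-10})$, and

$$\mathcal A_t(r)=\tfrac13\sum_i\cos(e_i\cdot r)+O\big((1+|r|)R^{-1/3}\big).$$

This proves Theorem 2. ∎

## Appendix A: Counting Triads in Three Dimensions

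We prove Lemma 1. For $k\in\mathcal S$, let $\Omega_k$ be the set of $l\in\mathbb R^3$ for which $r_1=|l|$ and $r_2=|k-l|$ both lie in $[R,R+W]$. Then $D\,\Phi(I)(k)$ is the number of lattice points in $\Omega_k$.

Let $\varphi$ be the azimuth about $k$. The volume element is $r_1r_2\,dr_1dr_2\,d\varphi/|k|$, so $|\Omega_k|=2\pi RW^2(1+O(\delta))$.

For upper bounds, we surround each lattice point by a unit cube and enlarge the radial intervals by 1 at each end. Since $W\ge1$, this costs only a constant factor. In particular $\Omega_k$ contains $O(RW^2)$ lattice points.

**Parts (i) and (ii).** Put $\eta=R^{-1/16}$. Enlarge or shrink the radial intervals by $\eta$, and mollify the indicator at scale $\eta$. This gives smooth upper and lower approximations, with relative volume error $O(\eta+\delta)$. We apply Poisson summation to them. The Fourier transform of the mollifier has absolute sum $O(\eta^{-3})$ over the dual lattice.

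The Fourier transform of the shell at $\xi$ is at most $K/(1+R|\xi|)$ times its volume. So the nonzero dual frequencies contribute a relative error $O(\eta^{-3}/R)$. This remains true after a shift by $r/R$ with $r$ bounded. We obtain $N=4\pi R^2W(1+O(\eta+\delta))$, and (i) follows.

The set $\Omega_k$ and its approximations are unions of circles of radius $\asymp R$ about the axis $\hat k=k/|k|$. By the decay of the Bessel function $J_0$, their Fourier transforms at $2\pi m$ are at most $K|\Omega_k|(1+R|m\times\hat k|)^{-1/2}$.

For each $m\ne0$, only a fraction $O(1/R)$ of the vectors $k\in\mathcal S$ lie within angle $R^{-1/2}$ of $\pm m$. So the last factor has average $O(R^{-1/4})$ over $k$. Since $D=N\delta/2=2\pi RW^2(1+O(\eta+\delta))$,

$$N^{-1}\|\Phi(I)-I\|_1\le K(\eta+\delta+\eta^{-3}R^{-1/4}).$$

Together with the upper bound above, this proves (ii).

**Parts (iii) and (iv).** Let $n(k,k')$ count the lattice points in $\Omega_k\cap\Omega_{k'}$, and let $\vartheta$ be the angle between $k$ and $k'$. A point of the enlarged intersection makes an angle $\pi/3+O(\delta)$ with both vectors. This requires $\vartheta\le2\pi/3+O(\delta)$. With $\varphi$ measured from $k'$, the spherical cosine rule gives

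$$\Big|\cos\varphi-\frac{\tan(\vartheta/2)}{\sqrt3}\Big|\le\frac{K\delta}{\sin\vartheta}.$$

Bounding the measure of these azimuths yields

$$n(k,k')\le KD\delta\Big[\frac1{\delta+\vartheta}+\frac1{\sqrt{\delta+|\vartheta-2\pi/3|}}\Big]. \tag{A1}$$

At most $KN\delta^2(j+1)$ vectors $k'\in\mathcal S$ have $\vartheta\in[j\delta,(j+1)\delta]$. Summing over $j$,

$$(P^4)_{kk}=D^{-4}\sum_{k'}n(k,k')^2\le K\frac{N\delta^2}{D^2}\log R\le\frac{K\log R}N .$$

This is (iii).

The row sums of the symmetric matrix $P_q$ are $n(k,k+q)/D$. If $|q|\ge W/\epsilon$, then $\delta+\vartheta\ge\delta/(2\epsilon)$. By (A1), the row sums are then at most $K(\epsilon+\sqrt\delta)$. The Schur test gives (iv). ∎
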